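# Strong Interference with Three Users Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **A discrete memoryless interference channel has strong interference if, under every reliable sequence of codes, each receiver learns all the messages up to o(n) bits. For two users this is the single-letter condition of Costa and El Gamal. We prove that for each K ≥ 3 no algorithm recognizes this regime among channels with rational transition probabilities and finite alphabets of unrestricted size. The same holds for the larger class in which joint decoding achieves the capacity region, and for every class in between. Assuming Schanuel's conjecture, none of these classes has a single-letter characterization with computable cardinality bounds. For deterministic three-user channels, in contrast, we give an explicit necessary and sufficient condition for strong interference.**

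***Index Terms:*** **multi-user interference channels, strong interference regime, undecidability.**

## I. INTRODUCTION

Sato [1] and Costa and El Gamal [2] found the capacity region of the two-user Classical Interference Channel (CIC) with strong interference. Under their conditions, a receiver that decodes its own message also learns the other one, whatever code is used. The extension to three or more users is posed as an open problem in [3].

Several sufficient conditions are known. Farsani [4] obtained regimes for every K from conditional more-capable inequalities with dependent inputs. Other results cover a class of deterministic channels [5] and mixtures of strong and very strong interference [6], [7]. These works leave open whether some such condition is also necessary, as it is for two users.

We show that no decidable condition is both necessary and sufficient. From a Turing machine we construct a three-user channel with the following properties:

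- If the machine runs forever, every reliable code reveals all messages to all receivers, up to o(n) bits.
- If the machine halts, decoding all messages fails to achieve even the sum capacity.

The result therefore holds whether the regime is defined through codes or through the capacity region. The alphabets grow with the machine, and we make no claim for fixed alphabets or for Gaussian channels. Noise is essential to the construction, since we also determine exactly which deterministic three-user channels have strong interference.

Undecidability is known for network coding [8]. Wydaeghe [9] proved that sum capacities of Gaussian interference channels can be noncomputable, and surveys related results for discrete two-user channels. Those capacity results concern the best achievable rate. Here we must control every reliable code, including codes that confuse a receiver on an arbitrarily small, data-dependent set of times. An error term proportional to the block length is then unaffordable, and our main technical step is to locate that set. The source of undecidability is the theorem on subgroup tests in [10], [11].

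Section II contains the definitions and the information-theoretic lemmas. Section III treats an auxiliary problem about Hamming distances. The main theorem is proved in Section IV. Section V settles the deterministic case, and Section VI draws the consequences for K users.

## II. DEFINITIONS AND LEMMAS

Alphabets are finite and logarithms are to base two. A sequence of codes is *reliable* if the probability that some receiver misses its own message tends to zero. We consider two classes of channels.

- **S** (strong interference): every reliable sequence of codes satisfies $H(M_1,\dots,M_K|Y_k^n)=o(n)$ for all $k$.
- **J** (joint decoding is optimal): the capacity region equals the union, over $P_Q\prod_iP_{X_i|Q}$, of the regions

$$\sum_{i\in\mathcal U}R_i\le\min_k I(X_{\mathcal U};Y_k|X_{\mathcal U^c},Q),\qquad \mathcal U\subseteq\{1,\dots,K\}.\tag{1}$$

The standard multiple-access converse gives $\mathbf S\subseteq\mathbf J$.

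***Lemma 1)*** *Consider the condition*

$$H(X_1^n,\dots,X_K^n|Y_k^n)\le C\sum_iH(X_i^n|Y_i^n)\tag{2}$$

*for all $k$, all $n$ and all independent $X_1^n,\dots,X_K^n$. If it holds for some constant $C$, the channel is in* **S**. *Conversely, every channel in* **S** *satisfies it with $C=1$.*

*Proof of Lemma 1)* For a reliable code, both $H(X_i^n|Y_i^n)$ and $H(M_i|X_i^n)$ are at most $H(M_i|Y_i^n)=o(n)$. This proves the first assertion.

If (2) fails with $C=1$, then $\sum_iI(X_i^n;Y_i^n)>I(X_1^n,\dots,X_K^n;Y_k^n)$. Use random codes over many blocks of length $n$ and treat interference as noise, at rates approaching $I(X_i^n;Y_i^n)$ per block. The average error probability vanishes, while the average equivocation at receiver $k$ grows linearly. Equivocation per block is bounded, so some codebooks have both properties. ■

***Remark 1)*** For $K=2$, taking $n=1$, $C=1$ and one input constant in (2) gives the conditions of [2]. The multi-letter lemma of [2] gives the reverse implication. Thus **S** is exactly the classical two-user regime. The cyclic K-user regime of [4] also lies in **S**, by [4, Lemma 3] and the chain rule.

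Fix an integer $N\ge2$ and put $\lambda=\log N$. A *scrambler* acts on a specified set of positions of a binary string. With probability $1/N$ it replaces all bits in those positions by fresh uniform bits, and otherwise it does nothing. We write $\mathsf S$ for a scrambler covering the whole string. Different scramblers and different channel uses are independent.

***Lemma 2)*** *Let $X^n$ be the input of a memoryless, possibly time-varying channel, and let $G\to X^n\to Y^n$ be a Markov chain. Then*

$$H(X^n|G)\le H(X^n|Y^n)+\sum_tI(X_t;Y_t|G).\tag{3}$$

*Suppose that, given $G=g$, the output $Y_t$ is a string $s(X_t)$ passed through a fixed cascade of scramblers. Then $I(X_t;Y_t|G=g)$ is at most each of:*

*(a) the number of bits of $s(X_t)$ not determined by $g$;*

*(b) $(l+\lambda)\Pr\{s(X_t)\ne\hat s\mid G=g\}$, where $\hat s$ is any fixed string that agrees almost surely with $s(X_t)$ outside the $l$ positions covered by one of the scramblers.*

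*If $Y_t$ consists of two such strings, the bounds add.*

*Proof of Lemma 2)* Memorylessness gives $I(X^n;Y^n|G)\le\sum_tI(X_t;Y_t|G)$, hence (3). The last assertion follows in the same way, and (a) is data processing.

For (b), the mutual information is at most the mean divergence between the output laws for $s(X_t)$ and for $\hat s$. Scramblers add independent noise vectors, so they commute. By data processing we may keep only the specified one. With input $\hat s$, it gives every possible output probability at least $2^{-l}/N$. The divergence is thus at most $l+\lambda$, and it is zero when $s(X_t)=\hat s$. ■

The next lemma locates the times at which two codewords differ. The device of planting a set in a random set and resampling comes from the proof of the spread lemma in [12].

***Lemma 3)*** *Let $X,X'$ be sequences with the same law, and let $s$ map letters to $d$-bit strings. Suppose $H(X|\mathsf{SS}\,s(X))\le\eta$, where the maps act letter by letter. Put $A=\{t:X_t\ne X'_t\}$ and $m=\mathbb E|A|$. Let $Z$ contain each time independently with probability $1/N$, independently of everything else, and put $T=A\cup Z$. Then $I(T;A)\le\lambda m$, and there is a set $B$, determined by $(X,T)$, with*

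$$(d+\lambda)\,\mathbb E|A\triangle B|\le2\big[\eta+(d+2\lambda)m-H(X'|X)\big].\tag{4}$$

*Proof of Lemma 3)* The first claim follows from $D(P_{T|A}\|P_Z)=\lambda|A|$.

Draw $X''$ from the law of $X'$ given $(X,T)$, conditionally independently of all else. Let $A''=\{t:X_t\ne X''_t\}$. Since $H(X''|Z)\le H(X)=H(X|Z)$, we have

$$H(X|X'',Z)\ge H(X''|X,Z)\ge H(X'|X,T)\ge H(X'|X)-\lambda m.$$

Now regard $Z$ as the set of times at which the first scrambler acts. Given $Z$, those channel uses carry no information. Lemma 2(b) yields

$$H(X|X'',Z)\le\eta+(d+\lambda)\,\mathbb E|A''\setminus Z|.$$

We have $A''\subseteq T$, so $A''\setminus Z\subseteq A''\cap A$. With $p_t=\Pr\{t\in A|X,T\}$, the latter set has mean size $\sum_t\mathbb Ep_t^2$. Therefore $(d+\lambda)\sum_t\mathbb Ep_t(1-p_t)$ is at most the bracket in (4). Take $B=\{t:p_t>1/2\}$ and use $\min(p,1-p)\le2p(1-p)$. ■

## III. AN AUXILIARY PROBLEM

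A *subgroup test* is a rational probability distribution on finitely many challenges. Each challenge lists finitely many words of a finitely generated free group. It accepts or rejects a point of a finite action according to which of those words fix the point. The *value* of an action is the acceptance probability at a uniform point.

We use three known results.

- **Subgroup tests** ([10, Section 7] with [11, Theorem 1.1]). From a Turing machine one can compute a subgroup test and a rational $\epsilon_0\in(0,1)$. If the machine halts, some finite action has value 1. Otherwise every finite action has value at most $1-\epsilon_0$.
- **Friedgut–Kalai–Naor** [13]. A $\pm1$-valued function on the uniform cube with degree-one Fourier weight at least $1-\epsilon$ equals a signed coordinate except with probability $O(\epsilon)$. The implied constant is absolute.
- **Marton** [14]. A random vector in $\{\pm1\}^m$ with entropy at least $m-D$ can be coupled to a uniform vector at mean Hamming distance at most $\sqrt{mD}$.

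Given permutations $(\sigma_s)_{s\in\mathcal G}$ of $[n]$, write $t\cdot w$ for the image of $t$ under the letters of the word $w$, applied from left to right.

***Lemma 4)*** *From a Turing machine one can compute a finite alphabet $\mathcal G$, a finite suffix-closed set $\Omega$ of words containing all letters and the empty word, a family $\mathcal F$ of subsets of $\Omega$, and a rational $\theta\in(0,1)$, as follows. Say that $t$ passes if $\{w\in\Omega:t\cdot w=t\}\in\mathcal F$. If the machine halts, all points pass for some $n$ and some permutations. Otherwise at least $2\theta n$ points fail, for every $n$ and all permutations.*

*Proof of Lemma 4)* Let $\mathcal G$ consist of the free generators and their formal inverses. Let $\Omega$ include the challenge words and the words $ss^{-1}$. Let $\mathcal F$ consist of the sets that contain every $ss^{-1}$ and pass every challenge of positive probability. The halting case is immediate.

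Suppose a fraction $\phi$ of the points fails. Replacing each $\sigma_{s^{-1}}$ by $\sigma_s^{-1}$ changes $t\cdot w$ for at most $|w|\phi n$ points $t$. This gives an action of value at least $1-(1+\sum_{w\in\Omega}|w|)\phi$. Take $2\theta=\epsilon_0/(1+\sum_{w\in\Omega}|w|)$. ■

We next express this problem through one comparison of Hamming distances. For functions $f_j,g_j:\mathcal A\to\{0,1\}$, $1\le j\le\mu$, and sequences $a,\bar a$ over $\mathcal A$, define

$$D_f(a,\bar a)=\sum_{t,j}|f_j(a_t)-f_j(\bar a_t)|,\qquad \Delta=D_g-D_f,$$

with $D_g$ defined like $D_f$.

***Lemma 5)*** *From a Turing machine one can compute a finite set $\mathcal A$, functions $f_j,g_j$ as above, maps $y:\mathcal A\to\{\pm1\}^r$ and $\chi:\mathcal A\to\{0,1\}$, and rationals $\theta,\delta\in(0,1)$, such that:*

*(i) If the machine halts, there are $n$, permutations $\pi_j$ of $[n]$ and a random $a\in\mathcal A^n$ for which $y(a)$ is uniform on $\{\pm1\}^{rn}$, $\mathbb E\chi(a_t)\le\theta/2$, and $g_j(a_{\pi_j(t)})=f_j(a_t)$ for all $t,j$.*

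*(ii) Otherwise, for every $n$ and every random $a\in\mathcal A^n$ with $\sum_t\mathbb E\chi(a_t)\le\theta n$,*

$$\big[rn-H(y(a))\big]+\max\mathbb E\Delta(a,\bar a)\ge\delta n,\tag{5}$$

*where the maximum is over all couplings of two copies of $a$.*

*Proof of Lemma 5)* Take the data of Lemma 4. Choose $q$ with $|\Omega|2^{1-q}\le\theta/2$, and put $P=|\mathcal G|+2$. A letter of $\mathcal A$ is a list of signs

$$z,\qquad z_s\ \ (s\in\mathcal G),\qquad x_{i,w}\ \ (1\le i\le q,\ w\in\Omega).$$

The map $y$ extracts the $r=q+1$ *free* coordinates $z$ and $x_{i,\emptyset}$. The other coordinates are called *dependent*. Set $\chi=0$ exactly when

$$\{w:\ x_{i,w}x_{i,\emptyset}\text{ is the same for all }i\}\in\mathcal F.\tag{6}$$

Write $\partial z=z-\bar z$, and similarly for the other coordinates. Number the triples $(i,s,w)$ with $sw\in\Omega$ by $\nu=1,2,\dots$. For a large integer $L$, put $\delta=L^{-4}$ and $\Delta=L\Delta_1+\Delta_2$, where

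$$\Delta_1=\frac14\sum_t\Big(\sum_s\big[(\partial z)^2-(\partial z_s)^2\big]+P\sum_{i,\,w\ne\emptyset}\big[(\partial x_{i,\emptyset})^2-(\partial x_{i,w})^2\big]\Big),$$

$$\Delta_2=\frac12\sum_t\sum_\nu P^\nu\big[\partial z\,\partial x_{i,w}-\partial z_s\,\partial x_{i,sw}\big].$$

This has the form $D_g-D_f$. Integer weights are realized by repetition, and each bracket in $\Delta_1$ gives one pair $(g_j,f_j)$. Each bracket in $\Delta_2$ gives four pairs, through the identity

$$\tfrac12\,\partial z\,\partial x=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\big|\mathbf 1\{(z,x)=(\epsilon,\epsilon')\}-\mathbf 1\{(\bar z,\bar x)=(\epsilon,\epsilon')\}\big|.$$

The same indicator is applied to $(z,x_{i,w})$ and to $(z_s,x_{i,sw})$. The roles of $f_j$ and $g_j$ are exchanged when $\epsilon\epsilon'=-1$.

For (i), take permutations under which all points pass. Choose the free coordinates uniformly and set

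$$z_s(t)=z(t\cdot s),\qquad x_{i,w}(t)=x_{i,\emptyset}(t\cdot w).$$

Each $f_j$-sequence is then a fixed rearrangement of the $g_j$-sequence. The set in (6) equals $\{w:t\cdot w=t\}$ except with probability $|\Omega|2^{1-q}\le\theta/2$.

For (ii), suppose (5) fails. Both terms on its left are nonnegative, so each is less than $\delta n$. Below, $C$ denotes computable constants independent of $L$ and $n$. An *entry* is one coordinate at one time.

Couple $y(a)$ to a uniform vector $\xi$ at mean distance at most $Cn/L^2$. We call the components of $\xi$ *variables*, of kind $z$ or kind $x$. For any pair $(\xi,\bar\xi)$ with uniform marginals, draw $a$ given $\xi$ and $\bar a$ given $\bar\xi$, conditionally independently. Every such coupling satisfies

$$L\,\mathbb E\Delta_1+\mathbb E\Delta_2\le\delta n.\tag{7}$$

*Step 1: entries are close to signed variables.* For a dependent entry $e$, let $\omega_e$ be the degree-one Fourier weight of $F=\mathbb E[e|\xi]$. Put $\tau n=\sum_e(1-\omega_e)$.

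Since $\mathbb E(1-|F|)\le1-\omega_e$, the function $\operatorname{sign}F$ differs from $e$ with probability at most $1-\omega_e$. Its squared distance from the degree-one part of $F$ is at most $4(1-\omega_e)$. By [13], $e$ equals a signed variable except with probability $C(1-\omega_e)$. We say that $e$ *sits on* that variable.

Replace each dependent entry by its signed variable and each free entry by its own variable, and mark the result with a star. On average at most $C(\tau+L^{-2})n$ entries change. Hence, for every coupling,

$$|\mathbb E\Delta_i-\mathbb E\Delta_i^*|\le C(\tau+L^{-2})n,\qquad i=1,2.\tag{8}$$

Let the pairs $(\xi_p,\bar\xi_p)$ be independent, each with correlation $-1/2$. This is a negative-correlation test of the kind used in [15]. The Fourier expansion gives $\mathbb E[e\bar e]\ge-\frac12+\frac38(1-\omega_e)$ for dependent entries. Thus $\mathbb E\Delta_1\ge(\frac3{16}\tau-CL^{-2})n$, and for this coupling (7) yields

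$$\tau\le CL^{-2}+\frac{C|\mathbb E\Delta_2|}{Ln}.\tag{9}$$

In particular $\tau\le C/L$.

*Step 2: most entries sit on the right kind of variable.* Give each $z_s$-entry weight 1 and each dependent $x$-entry weight $P$. The *load* of a variable is the total weight sitting on it. Its *quota* is $|\mathcal G|$ for kind $z$ and $P(|\Omega|-1)$ for kind $x$. Total load equals total quota.

Obtain $\bar\xi$ by flipping exactly the variables whose quota exceeds their load. Then $\Delta_1^*=\frac12\sum|\text{quota}-\text{load}|$, which is at most $Cn/L$ by (7) and (8).

Call a variable *balanced* if its load equals its quota. The unbalanced variables number at most $Cn/L$ and carry total load at most $Cn/L$. Since $P>|\mathcal G|$, the load of a balanced $z$-variable consists of exactly $|\mathcal G|$ entries of the form $z_s$. Consequently all but $Cn/L$ entries are *regular*, meaning that they sit on a balanced variable of their own kind.

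A product of two regular entries in $\Delta_2^*$ involves distinct variables, so it has mean zero under the coupling of Step 1. For that coupling, therefore, $|\mathbb E\Delta_2|\le Cn/L$. Now (9) improves to

$$\tau\le C/L^2.\tag{10}$$

*Step 3: the products cancel.* The products of regular entries in $\Delta_2^*$ sum to

$$\frac12\sum_{p,p'}c_{pp'}\,\partial\xi_p\,\partial\xi_{p'},\qquad c_{pp'}=\sum_\nu P^\nu c^{(\nu)}_{pp'},$$

where $p$ has kind $z$ and $p'$ has kind $x$. The integers $c^{(\nu)}_{pp'}$ have absolute value at most $|\mathcal G|+1<P$. So $c_{pp'}=0$ forces all of them to vanish.

The graph of pairs with $c_{pp'}\ne0$ has degree at most $C$. Choose a maximal matching in it. On a matched pair set $\bar\xi_p=\epsilon\xi_{p'}$ and $\bar\xi_{p'}=\epsilon\xi_p$, with $\epsilon=-\operatorname{sign}c_{pp'}$. Resample all other variables independently.

Under this coupling $\mathbb E\Delta_1^*=0$. Each matched pair contributes $|c_{pp'}|$ to the mean of the displayed sum, and every other pair contributes zero. By (7), (8) and (10), the matching has at most $Cn/L$ edges. So does the whole graph, after enlarging $C$.

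*Step 4: recovering permutations.* Fix $(i,s,w)$. For all but $Cn/L$ times $t$, the product $\partial z^*(t)\,\partial x^*_{i,w}(t)$ is regular and is cancelled within its own index $\nu$. Hence there are a time $t'$ and a sign $\epsilon$ with

$$z_s^*(t')=\epsilon z^*(t),\qquad x^*_{i,sw}(t')=\epsilon x^*_{i,w}(t).$$

The first equation determines $t$ and $\epsilon$ from $(s,t')$ alone. The resulting partial map $t'\mapsto t$ misses at most $Cn/L$ values. It therefore agrees with a permutation $\sigma_s$ outside $Cn/L$ points, and the equations hold for all but $Cn/L$ times $t'$. Induction on the length of $w$ gives

$$x^*_{i,w}(t)=\epsilon_w(t)\,x^*_{i,\emptyset}(t\cdot w)\quad\text{for all }i,w,$$

outside $Cn/L$ times $t$, with signs that do not depend on $i$.

At such a time, the set in (6) for $a^*$ equals $\{w:t\cdot w=t\}$ except with probability $\theta/2$. Lemma 4 now gives $\sum_t\mathbb E\chi(a_t)\ge(3\theta/2-C/L)n$. Choosing $L>2C/\theta$ contradicts the hypothesis. ■

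## IV. THE THREE-USER CIC

***Theorem 1)*** *From a Turing machine one can compute a three-user discrete memoryless CIC with rational transition probabilities such that:*

*(i) if the machine halts, the sum capacity is strictly larger than the largest sum rate in (1);*

*(ii) if the machine does not halt, the channel is in* **S**.

### A. The channel

Take the data of Lemma 5. If no letter has $\chi=0$, the machine does not halt, and we output any channel in **S**. Otherwise choose integers $1/\gamma$ and $\ell$ with

$$\gamma<\frac{\delta}{1000\mu},\qquad \ell>\max\Big\{r,\frac{16\log|\mathcal A|}{\delta}\Big\}.\tag{11}$$

Let $N$ be a large multiple of $\gamma^{-2}$, and put

$$b=N\mu\ell,\quad d=2b+Nr,\quad \alpha=\gamma N,\quad\beta=\gamma^2N,$$

$$c_3=d-\alpha,\qquad c_2=b+\alpha-\beta,\qquad c_1=2b+c_2+c_3.$$

We require $\lambda=\log N\le\beta$. One more computable lower bound on $N$ appears in Part B.

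An *array* has $N\mu$ cells, indexed by $(\nu,j)\in[N]\times[\mu]$. Each cell holds two $\ell$-bit symbols, labelled 0 and 1, so an array has $2b$ bits. For $a\in\mathcal A^N$, let $u[f(a)]$ be the $b$-bit list that selects symbol $f_j(a_\nu)$ from cell $(\nu,j)$ of the array $u$. Define $v[g(a)]$ likewise.

The inputs are:

- $X_1\in\{0,1\}^{c_1}$;
- $X_2=(u,v)$, a pair of arrays;
- $X_3=(\kappa,a)$, where $\kappa$ is an array and $a\in\mathcal A^N$ satisfies $\sum_\nu\chi(a_\nu)\le\theta N$.

At each use the channel draws a fresh pair $h=(h_2,h_3)$ of independent, uniformly random functions

$$h_2:\mathcal X_2\times\mathcal X_3\to\{0,1\}^{c_2},\qquad h_3:\mathcal X_3\to\{0,1\}^{c_3}.$$

Regard $y=y(a)$ as a string of $Nr$ bits. Let $\mathsf S_a$ be the scrambler covering the $b$ bits of $u$ that $f(a)$ does not select. The outputs are defined by

$$\begin{aligned}W&=\big(u[f(a)],\ v[g(a)],\ h_2(X_2,X_3),\ h_3(X_3)\big),\\ Y_1&=(h,\ X_1\oplus W),\\ Y_2&=\big(X_1,\ X_3,\ \mathsf S_a\mathsf{SS}(u)\big),\\ Y_3&=\big(X_1,\ \mathsf S(v),\ \mathsf{SS}(u\oplus\kappa,\,y)\big).\end{aligned}\tag{12}$$

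The hash lengths are chosen so that receiver 1 stays uncertain only if users 2 and 3 are locally near their full rates and the list $v[g(a)]$ is nearly redundant.

### B. The halting case

*Proof of Theorem 1(i))* Take $n$ and $\pi_j$ from Lemma 5(i). Form the sequence $a$ of user 3 from $N$ independent copies of the sequence in that lemma, one for each $\nu$. At any time when the constraint on $\chi$ fails, substitute a fixed admissible letter. By Chebyshev's inequality this has probability at most $1/(\theta^2N)$ at each time.

Let $X_1^n$, $u^n$ and $\kappa^n$ be uniform and independent. Define $v^n$ by copying cell $(\nu,j)$ of $u_t$ into cell $(\nu,j)$ of $v_{\pi_j(t)}$. Below, the constants in $O(n)$ are computable and independent of $N$ and $n$.

Without the substitutions, the lists $v[g(a)]$ are a fixed rearrangement of the lists $u[f(a)]$, and $y^n$ is uniform. The substitution times and the affected lists and values of $y$ can be described with $O(n)$ bits on average. Hence

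$$H(W^n|h^n)\le n(b+c_2+c_3)+O(n)=n(2b+d-\beta)+O(n),$$

and $H(\kappa^n,y^n)\ge nd-O(n)$.

Each scrambler adds noise of entropy at most $1+d/N$ per use. Given that noise, $Y_2^n$ determines $u^n$. Likewise $Y_3^n$ determines $v^n$, hence $u^n$, hence $(\kappa^n,y^n)$. Therefore

$$I(X_2^n;Y_2^n)\ge2bn-O(n),\qquad I(X_3^n;Y_3^n)\ge dn-O(n).$$

Also $I(X_1^n;Y_1^n)=nc_1-H(W^n|h^n)$. Coding over blocks and treating interference as noise thus achieves the sum rate $c_1+\beta-O(1)$. This exceeds $c_1$ for a computable choice of $N$. Since $h$ is independent of the inputs, the constraint at receiver 1 limits the sum rate in (1) to $c_1$. ■

### C. The non-halting case

*Proof of Theorem 1(ii))* Fix independent input sequences of any length, and omit the superscript $n$. Put

$$X=(X_2,X_3),\qquad \eta=H(X_2|Y_2)+H(X_3|Y_3),\qquad\Lambda=H(X|W,h).$$

The independent component $X_1$ can be ignored in $Y_2$ and $Y_3$ when estimating $X$. We have

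$$H(X|Y_2)\le\eta,\qquad H(X|Y_3)\le\eta,\qquad H(X_3|\mathsf{SS}(\kappa,y))\le\eta.\tag{13}$$

The first bound holds because $Y_2$ contains $X_3$. The second holds because $Y_2$ can be simulated from $(Y_3,X_3)$. The last entropy equals $H(X_3|Y_3,X_2)$.

These bounds give (2) at receivers 2 and 3. Moreover $H(X_1,X|Y_1)\le H(X_1|Y_1)+\Lambda$. By Lemma 1 it remains to prove

$$\Lambda\le(2+3\beta)\eta.\tag{14}$$

Every use of Lemma 2 below employs fresh channel noise and one of the bounds (13).

*Step 1: two inputs that receiver 1 confuses.* Let $X'$ be a conditionally independent copy of $X$ given $(W,h)$. The pair $(X,X')$ is exchangeable, and at every time

$$u[f(a)]=u'[f(a')],\qquad v[g(a)]=v'[g(a')].\tag{15}$$

Let $A$ be the set of times at which $X$ and $X'$ differ. Let $A_3\subseteq A$ be the set at which $X_3$ and $X_3'$ differ. Put $m=\mathbb E|A|$ and $m_3=\mathbb E|A_3|$.

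Given $(X,X')$, the hash functions lie in a collision event of prior probability $2^{-c_2|A|-c_3|A_3|}$. Since $h$ is independent of $X$, this gives $I(X';h|X)\ge c_2m+c_3m_3$. Also $H(X'|X,h)=\Lambda$. The same collision argument applies to $X_3'$ and $h_3$ alone. Thus

$$H(X'|X)\ge c_2m+c_3m_3+\Lambda,\qquad H(X_3'|X)\ge c_3m_3.\tag{16}$$

In the other direction, Lemma 2(b) gives

$$H(X_3'|X_3)\le\eta+(d+\lambda)m_3,\qquad H(X_2'|X,X_3')\le\eta+(b+\lambda)m.\tag{17}$$

For the second bound, use the scrambler $\mathsf S_{a'}$ at receiver 2. Estimate $u_t'$ by $u_t$ when $t\notin A_3$. When $t\in A_3$, take the selected symbols from (15) and set the others to zero. This estimate is always correct on the selected symbols, and it is entirely correct outside $A$.

Comparing (16) and (17), we obtain

$$\alpha(m-m_3)+\Lambda\le2\eta+3\beta m.\tag{18}$$

If $m\le\eta$, then (14) follows. We assume $m>\eta$ and derive a contradiction. Under this assumption (18) gives $m-m_3\le5\gamma m$.

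*Step 2: locating the differences.* Apply Lemma 3 to $(X_3,X_3')$, using (16). We obtain $T$ with $I(T;X,X')\le\lambda m_3$, and a set $B=B(X_3,T)$ with

$$(d+\lambda)\,\mathbb E|A_3\triangle B|\le8\alpha m.\tag{19}$$

Since $d\ge2N$, it follows that

$$\mathbb E|A\triangle B|\le9\gamma m,\qquad m/2\le\mathbb E|B|\le2m.\tag{20}$$

*Step 3: the free coordinates are nearly uniform on $B$.* The independence of the two users, followed by exchangeability, gives

$$H(X_3'|X_3,X_2')\ge H(X_3,X')-H(X_3)-H(X_2')=H(X_3|X')\ge c_3m_3.$$

Put $G=(X_3,T,X_2')$. Then $H(X_3'|G)\ge(c_3-\lambda)m_3$.

Given $(G,y'_B)$, at most $2b$ bits of $(\kappa'_t,y'_t)$ are unknown for $t\in B$. Outside $B$ we estimate $(\kappa'_t,y'_t)$ by $(\kappa_t,y_t)$. Lemma 2 yields

$$H(X_3'|G,y_B')\le\eta+2b\,\mathbb E|B|+(d+\lambda)\,\mathbb E|A_3\setminus B|.$$

Subtracting and using (19), we find

$$Nr\,\mathbb E|B|-H(y_B'|G)\le(d+\lambda)\,\mathbb E|A_3\triangle B|+\eta+(\alpha+\lambda)m_3\le11\alpha m.$$

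For each value of $G$, the word $a'_B\in\mathcal A^{N|B|}$ satisfies the hypothesis of Lemma 5(ii). Draw $\bar a$ given $(G,a'_B)$ according to a maximizing coupling in (5). Averaging (5) over $G$ gives

$$\mathbb E\Delta(a_B',\bar a)\ge(\delta/2-11\gamma)Nm.\tag{21}$$

*Step 4: the arrays forbid this coupling.* Draw $\bar X_2=(\bar u,\bar v)$ given $(G,\bar a)$, conditionally independently of all else, so that $(G,\bar a,\bar X_2)$ has the law of $(G,a_B',X_2)$. Then $(\bar X_2,X_3)$ has the law of $X$. On $B$, equation (15) gives

$$\bar u[f(a)]=u'[f(\bar a)],\qquad \bar v[g(a)]=v'[g(\bar a)].\tag{22}$$

Let $\Gamma=(X,T,a_B',\bar a)$, which determines $B$. We bound $H(X',\bar X_2|\Gamma)$ from both sides.

For the lower bound, (16) gives

$$\begin{aligned}H(X'|\Gamma)&\ge c_2m+c_3m_3-\lambda m-2N\log|\mathcal A|\;\mathbb E|B|\\&\ge(3-10\gamma)bm-4Nm\log|\mathcal A|.\end{aligned}$$

Given $(X',X_3)$, the set $T$ is independent of $X_2$. Hence (16), (17) and exchangeability give

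$$\begin{aligned}H(\bar X_2|\Gamma,X')&=H(X_2|G,a_B')\ge H(X_2|X',X_3)\\&=H(X|X')-H(X_3|X')\ge(b-3\beta)m.\end{aligned}$$

As $\beta\le\gamma b$, adding these bounds yields

$$H(X',\bar X_2|\Gamma)\ge(4-13\gamma)bm-4Nm\log|\mathcal A|.\tag{23}$$

For the upper bound, write $D_f$ and $D_g$ for the distances between $a_B'$ and $\bar a$. First apply Lemma 2 at receiver 2 with input $(\bar X_2,X_3)$. On $B$, by (15) and (22), $\Gamma$ determines one symbol of $\bar u$ in each cell where $f(a')$ and $f(\bar a)$ agree. Outside $B$, estimate $\bar u_t$ by $u_t$. This estimate fails only if $u_t$ or $\bar u_t$ differs from $u'_t$. Thus

$$H(\bar X_2|\Gamma)\le\eta+b\,\mathbb E|B|+\ell\,\mathbb ED_f+2(2b+\lambda)\,\mathbb E|A\setminus B|.$$

Next apply Lemma 2 at receiver 3 with input $X'$. On $B$, the pair $(\Gamma,\bar X_2)$ determines one symbol of $v'$ in every cell. It determines both symbols in each cell where $g(a')$ and $g(\bar a)$ differ. It also determines $y'$, leaving at most $2b$ unknown bits of $(u'\oplus\kappa',y')$ at each time. Outside $B$, estimate $X'_t$ by $X_t$. Thus

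$$H(X'|\Gamma,\bar X_2)\le\eta+3b\,\mathbb E|B|-\ell\,\mathbb ED_g+(2b+d+2\lambda)\,\mathbb E|A\setminus B|.$$

Both coefficients of $\mathbb E|A\setminus B|$ are at most $5b$. Adding the two bounds, and using (20) and $\eta<m\le\gamma bm$, we get

$$H(X',\bar X_2|\Gamma)\le(4+128\gamma)bm-\ell\,\mathbb E\Delta(a_B',\bar a).\tag{24}$$

Combine (21), (23) and (24), and divide by $\ell Nm$. The result is

$$\frac\delta2\le152\,\gamma\mu+\frac{4\log|\mathcal A|}{\ell},$$

which contradicts (11). This proves (14). ■

## V. THE DETERMINISTIC THREE-USER CIC

Now let $Y_k=\varphi_k(X_1,X_2,X_3)$. A *collision at receiver $k$* is an ordered pair $(x,x')$ of input triples with $x_k=x'_k$ and $\varphi_k(x)=\varphi_k(x')$. Write $x^{(i)}$ for $x$ with its $i$-th input replaced by $x'_i$.

***Theorem 2)*** *A deterministic three-user CIC is in* **S** *if and only if the collisions at each receiver $k$ satisfy both of the following.*

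*(a) If a collision changes only input $i$, then $\varphi_i(x)=\varphi_i(x')$.*

*(b) For some $i\ne k$, either $\varphi_i(x')=\varphi_i(x)$ for all collisions, or $\varphi_i(x^{(i)})=\varphi_i(x)$ for all collisions.*

*When these conditions hold, the capacity region is given by (1).*

*Proof of Theorem 2)* Take $k=1$, and let all variables be sequences.

For sufficiency, let $i=2$ in (b). We claim that $H(X_2|Y_1,X_1)\le H(X_2|Y_2)$. Under the first alternative this holds because $Y_2$ is a function of $(Y_1,X_1)$.

Under the second alternative, let $X'$ be a conditionally independent copy of $X=(X_1,X_2,X_3)$ given $(Y_1,X_1)$. Then $\varphi_2(X_1,X_2',X_3)=Y_2$. Bounding entropy by cross-entropy gives

$$H(X_2|Y_1,X_1)=H(X_2'|X)\le\mathbb E\log\frac{P(Y_2|X_1,X_3)}{P_{X_2}(X_2')}=H(X_2|Y_2,X_1,X_3),$$

which proves the claim. By (a), $Y_3$ is a function of $(Y_1,X_1,X_2)$. The chain rule now gives (2) with $C=1$.

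For necessity, suppose first that (a) fails. Choosing uniformly between the two offending triples makes the left side of (2) equal to one and the right side zero.

Suppose instead that (b) fails. Give users 2 and 3 independent uniform labels $J_2,J_3\in[M]$. Use the channel once for each collision $(x,x')$ and each subset $E\subseteq[M]$, as follows:

- user 1 sends $x_1$;
- user 2 sends $x_2$ if $J_2\in E$, and $x_2'$ otherwise;
- user 3 sends $x_3'$ if $J_3\in E$, and $x_3$ otherwise.

Since (b) fails, each of inputs 2 and 3 changes in some collision, so the codewords determine the labels. Exchanging the labels leaves $Y_1$ unchanged. Hence $H(X|Y_1)\ge1-1/M$.

Consider label pairs $(j_2,j_3)$ and $(l_2,l_3)$ with $j_2\ne j_3$, $l_2\ne l_3$ and $j_2\ne l_2$. We show that receiver 2 distinguishes them.

If one pair is the reverse of the other, use $E=\{j_2\}$ and a collision with $\varphi_2(x)\ne\varphi_2(x')$. Otherwise we may assume $j_2\notin\{j_3,l_2,l_3\}$. Take a collision with $\varphi_2(x^{(2)})\ne\varphi_2(x)$. The sets $E=\emptyset$ and $E=\{j_2\}$ give different outputs for the first pair and equal outputs for the second.

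Receiver 2 can therefore decode correctly whenever $J_2\ne J_3$, and Fano's inequality gives $H(X_2|Y_2)\to0$ as $M\to\infty$. Collisions are closed under reversal, so the same argument applies to receiver 3. Thus (2) fails for large $M$. ■

## VI. THE K-USER CIC

By a *single-letter characterization* we mean an algorithm that assigns to each rational channel a first-order sentence, true exactly when the channel belongs to the class in question. The sentence may quantify over probability distributions on specified finite alphabets. It may use polynomial inequalities, with rational coefficients, in their probabilities and entropies. This covers the conditions of [2] and [4], as well as conditions with auxiliary variables of computably bounded cardinality.

***Corollary 1)*** *Fix $K\ge3$, and let $\mathbf C$ be any class of K-user discrete memoryless CICs with $\mathbf S\subseteq\mathbf C\subseteq\mathbf J$. The set of channels in $\mathbf C$ with rational transition probabilities is not recursively enumerable, and hence is undecidable. If Schanuel's conjecture holds, $\mathbf C$ has no single-letter characterization.*

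*Proof of Corollary 1)* To the channel of Theorem 1 add $K-3$ users with one-letter input alphabets, whose receivers observe all inputs. Both conclusions of the theorem are preserved. The resulting channel belongs to $\mathbf C$ exactly when the machine does not halt, and the set of non-halting machines is not recursively enumerable.

A single-letter characterization would reduce membership in $\mathbf C$ to the first-order theory of the real exponential field. Under Schanuel's conjecture that theory is decidable [16]. ■

***Remark 2)*** The first assertion is unconditional. In particular, every sound system of sufficient conditions with machine-checkable certificates misses some three-user channel with strong interference.

## REFERENCES

[1] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, 1981.

[2] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, 1987.

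[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011, Chapter 6.

[4] R. K. Farsani, "The K-user interference channel: Strong interference regime," arXiv:1207.3045.

[5] B. Bandemer and A. El Gamal, "Interference decoding for deterministic channels," arXiv:1001.4588.

[6] A. Chaaban and A. Sezgin, "The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference," arXiv:1010.4911.

[7] G. Abhinav and B. S. Rajan, "Capacity region of K-user discrete memoryless interference channels with a mixed strong-very strong interference," arXiv:1102.3140.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[9] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[10] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

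[11] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[12] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.

[13] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[15] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, 2002.

[16] A. Macintyre and A. J. Wilkie, "On the decidability of the real exponential field," in *Kreiseliana*, A K Peters, 1996.
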